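# Transition from localized to fractal eigenstates in the kicked rotator with a singular kick

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum kicked rotator, with its deterministic quadratic phases, when singularities of the kick make the Floquet matrix decay as $|m-n|^{-\alpha}$. For absolutely continuous kicks whose derivative is Hölder continuous in $L^1$, we prove pure point spectrum at every kick strength, every Planck constant and almost every quasi-momentum. This class includes algebraic singularities with any $\alpha>1$. For piecewise absolutely continuous kicks whose jumps have a nonzero sum ($\alpha=1$), we prove that localization fails, however small the jumps are. Continuous spectrum is present for almost every quasi-momentum. After averaging over the quasi-momentum, a finite part of a wave packet spreads ballistically and the information dimension of the eigenstates is positive. If the force has a strict constant sign between the jumps, there are no eigenvalues for almost every quasi-momentum. If the kick is close in total variation to one of the first class, the dimension is less than one. In particular, a weak sawtooth kick gives fractal eigenstates and, for every nonresonant Planck constant and almost every quasi-momentum, purely singular continuous spectrum.

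## I. Introduction.

The kicked rotator is the standard example of a system in which interference stops classical chaotic diffusion [1]. Its evolution over one period is

$$
U_y=K_y\,e^{-iV(\theta)},\qquad K_y=e^{-i(\hbar N^2/2+yN)} . \tag{1}
$$

Here $N=-i\partial_\theta$, $\hbar$ is the effective Planck constant, and $y=\hbar\beta$ is proportional to the quasi-momentum $\beta$. The kick strength is included in $V$. In the basis $e_n=e^{in\theta}$, eq. (1) is a lattice model with pseudorandom phases [2], whose hopping amplitudes are the Fourier coefficients of $e^{-iV}$. A singularity of the type $|\theta|^{\alpha-1}$ makes them decay with the power $\alpha$, and a jump gives $\alpha=1$.

Such driven systems were among the motives of Mirlin, Fyodorov, Dittes, Quezada and Seligman [3] for introducing power-law random banded matrices. Their $\sigma$-model, in agreement with Levitov's resonance counting [4], predicts localized states for $\alpha>1$ and fractal states at $\alpha=1$. Whether the rotator itself has this transition is a separate question, since it has no independent random entries. Numerical and scaling studies suggest that it does [5]. Related quantum maps with a sawtooth kick show intermediate statistics and multifractality [6].

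Rigorous work has concentrated on localization. Bourgain proved it for weak analytic kicks and most parameter values [7]; see also Ref. [8]. Shi and Wen have recently announced localization at all couplings in a kicked rotor model [9], and we claim no priority for analytic kicks. Localization is also known for quasi-periodic models with power-law hopping [10] and for electric quantum walks [11].

Continuous spectrum is known to occur for special, nearly resonant $\hbar$ [12], and when a flux index is nonzero [13]. The closest predecessor of our result at $\alpha=1$ concerns $\hbar=0$. There eq. (1) is a scalar cocycle over a rotation, and Iwanik, Lemańczyk and Mauduit [14] recognized the role of the sum of the jumps.

In the present paper we prove the transition for the operator (1). Both sides of it are governed by the time average $F$ of the force $V'$, taken without the delta functions at the jumps. We show that $F$ vanishes on every normalizable eigenstate. The mean value of $F$, on the other hand, is fixed by the sum of the jumps, so a nonzero sum rules out localization. For continuous kicks, a determinant inequality in the spirit of Herman's method [15] gives $F=0$. We then pass from the absence of ballistic motion to localization by a rigorous version of the Heisenberg-time argument of Ref. [16].

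The results are stated in Sec. II, and Sec. III contains the formulas common to both regimes. The regimes $\alpha>1$ and $\alpha=1$ are treated in Secs. IV and V.

## II. The rotator with a singular kick and the main results.

We call a real periodic function $V$ a *regular kick* if it is absolutely continuous and, for some $\delta>0$,

$$
\int_0^{2\pi}|V'(\theta+a)-V'(\theta)|\,d\theta\le C|a|^\delta . \tag{2}
$$

Smooth kicks are regular. So are kicks with finitely many singularities $c_\pm|\theta-\theta_j|^{\alpha-1}$, for any $\alpha>1$. We always decrease $\delta$ so that $\delta\le1/2$.

A *kick with jumps* is absolutely continuous on each of the arcs between $M$ points and has an integrable derivative. The symbol $V'$ always means this almost everywhere derivative. We put

$$
\kappa=\frac1{2\pi}\int_0^{2\pi}V'\,d\theta=-\frac1{2\pi}\,(\text{sum of the jumps}).
$$

A regular kick has $M=0$ and $\kappa=0$. The total variation, including jumps, is denoted by $\operatorname{Var}V$.

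Let $\mu_n$ be the spectral measure of $e_n$, and let $p_n(E)$ be its density with respect to $\bar\mu=\sum2^{-|n|}\mu_n$. Thus $p_n(E)$ is the intensity $|\psi_E(n)|^2$ of the generalized eigenfunction, summed over multiplicity. Write $p(A)=\sum_{n\in A}p_n$ and $B_R=\{|n|<R\}$. With $\mathbb E$ denoting the uniform average over $y$, the entropy of the eigenstates on the scale $R$ is

$$
H(R)=\mathbb E\int\ln\frac{p(B_R)}{p_0}\,d\mu_0 .
$$

It increases with $R$, and $0\le H(R)\le\ln(2R)$ by Jensen's inequality. Let $d^-$ and $d^+$ be the lower and upper limits of $H(R)/\ln R$. They are infinite-volume versions of the dimension $d_q$ of Ref. [3] at $q=1$.

**Theorem 1 ($\alpha>1$).** *Let $V$ be a regular kick and $\hbar\in\mathbb R$. For almost every $y$, the spectrum of $U_y$ is pure point. Every eigenfunction satisfies $\sum|n|^c|\psi(n)|^2<\infty$ with $c=c(\delta)>0$. Moreover, $d^+=0$.*

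**Theorem 2 ($\alpha=1$).** *Let $V$ be a kick with jumps and $\kappa\ne0$, and let $\hbar\in\mathbb R$.*

*(a) For almost every $y$, the spectrum of $U_y$ has a continuous component.*

*(b) If $V'>0$ almost everywhere, or $V'<0$ almost everywhere, then for almost every $y$ there are no eigenvalues.*

*(c) There are $v,c_0>0$ such that $\mathbb E\sum_{|n|>vt}|\langle e_n,U_y^te_0\rangle|^2\ge c_0$ for all large $t$.*

*(d) $d^->0$.*

**Theorem 3 (small jumps).** *Let $V_0$ be a regular kick, $\hbar\in\mathbb R$ and $\eta>0$. There is $w>0$ such that the following holds for $V=V_0+V_1$ whenever $\operatorname{Var}V_1<w$.*

*(a) $d^+<\eta$.*

*(b) If $\hbar/2\pi$ is irrational, then for almost every $y$ there is no absolutely continuous spectrum.*

*Conclusion (b) also holds for every $V$ with $\operatorname{Var}V<4$.*

The transition is seen in the family

$$
V_\alpha(\theta)=k\left(\theta-\pi\,\mathrm{sgn}\,\theta\;|\theta/\pi|^{\alpha-1}\right),\qquad |\theta|<\pi,\quad k\ne0 .
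$$

This kick is regular for $\alpha>1$. At $\alpha=1$ it is a sawtooth with $V'=\kappa=k$ and total variation $4\pi|k|$. Hence, for almost every $y$, the spectrum is pure point for $\alpha>1$ and purely continuous at $\alpha=1$. In the latter case it is purely singular continuous if $|k|<1/\pi$ and $\hbar/2\pi$ is irrational, and $0<d^-\le d^+<1$ if $|k|$ is small enough.

## III. General formulas.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. The projection onto a set of sites $A$ is $\chi_A$, and $P_m=\chi_{[m,\infty)}$, $P=P_0$, $P^\perp=1-P$.

### A. Trace per site and the mean force.

Let $Te_n=e_{n+1}$. Then

$$
T^{-m}U_yT^m=e^{-i\phi_m(y)}U_{y+m\hbar},\qquad \phi_m(y)=\hbar m^2/2+my . \tag{3}
$$

To absorb the phase, put $\omega=(x,y)$ and $U=U_\omega=e^{-ix}U_y$. Then $T^{-1}U_\omega T=U_{\sigma\omega}$, where $\sigma(x,y)=(x+y+\hbar/2,\,y+\hbar)$. We let $\mathbb E$ include the uniform average over $x$.

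The bounded measurable families with $T^{-1}X_\omega T=X_{\sigma\omega}$ form a von Neumann algebra with the faithful normal trace $\tau(X)=\mathbb E\langle e_0,X_\omega e_0\rangle$. It contains $U$ and the bounded functions of $\theta$, on which $\tau$ is the mean value. We put $|X|_q=\tau(|X|^q)^{1/q}$, and let $\operatorname{rk}X$ be the trace of the support projection of $X$. This rank is subadditive and does not increase under multiplication. Projections satisfy $\tau(e\wedge f)\ge\tau(e)+\tau(f)-1$; see Ref. [17] for these standard facts.

The mean ergodic theorem, extended from $L^2(\tau)$ to $L^1(\tau)$ by density, gives the limit

$$
F=\lim_{t\to\infty}\frac1t\sum_{j=0}^{t-1}U^{-j}V'U^j\quad\text{in }L^1(\tau).
$$

The operator $F$ is self-adjoint and commutes with $U$. For every $Q$ in the algebra that commutes with $U$,

$$
\tau(FQ)=\tau(V'Q);\qquad\text{in particular, }\tau(F)=\kappa . \tag{4}
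$$

Let $\gamma_s(X)=e^{isN}Xe^{-isN}$. This automorphism replaces $\theta$ by $\theta+s$.

**Lemma 1.** *Let $V$ have $M\ge0$ jumps. Fix $c\in\mathbb R$ and put $s=c/t$. Then*

$$
\gamma_s(U^t)=U^te^{-icF}+A_t+R_t, \tag{5}
$$

*where $|A_t|_2\to0$ as $t\to\infty$, $\|R_t\|\le2$, and $\operatorname{rk}R_t\le M|c|/2\pi$.*

*Proof.* Put $W_s(\theta)=\int_\theta^{\theta+s}V'$ and $\tilde U=Ue^{-iW_s}$. The function $W_s$ equals $V(\theta+s)-V(\theta)$ outside a set of length at most $M|s|$. Hence $\operatorname{rk}(\gamma_s(U)-\tilde U)\le M|s|/2\pi$. By telescoping, $R_t=\gamma_s(U^t)-\tilde U^t$ has the stated properties.

As $s\to0$, $W_s/s\to V'$ in $L^1$. For fixed $n$ we therefore have, in $L^1(\tau)$,

$$
\tilde U^n=U^n\Big(1-is\sum_{j<n}U^{-j}V'U^j\Big)+o(s),\qquad e^{-insF}=1-insF+o(s).
$$

Thus $|\tilde U^n-U^ne^{-insF}|_1\le n|s|(\epsilon_n+o(1))$, where $\epsilon_n\to0$ as $n\to\infty$. Both operators are unitary, so we may telescope over blocks of $n$ steps. For $A_t=\tilde U^t-U^te^{-icF}$ this gives $\limsup_t|A_t|_1\le|c|\epsilon_n$ for every $n$. Since $\|A_t\|\le2$, also $|A_t|_2\to0$. ∎

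### B. Overlap of local spectra.

Put $\nu_A=\sum_{n\in A}\mu_n$. The overlap of the spectra seen from two sets of sites is

$$
\Omega(A,A')=\int\min\{p(A),p(A')\}\,d\bar\mu=\min_{0\le f\le1}\big[\nu_A(1-f)+\nu_{A'}(f)\big].
$$

Let $Y$ be a set of values of $y$ with $Y+\hbar=Y$, and put $\mathbb E_Y=\mathbb E\,1_Y$. Define $\Omega_Y(R)$ as the supremum of $R^{-1}\mathbb E_Y\Omega(A,A')$ over disjoint intervals of length $R$. We omit $Y$ when it is the whole circle.

**Lemma 2.** *Let $q_R=p(B_{2R}\setminus B_R)/p(B_R)$. Then*

$$
\mathbb E_Y\!\int\min(1,q_R)\,d\mu_0\le4\Omega_Y(R),\qquad
H(2R)-H(R)\le2\Big(\mathbb E\!\int\min(1,q_R)\,d\mu_0\Big)^{1/2}. \tag{6}
$$

*Proof.* By eq. (3) we may move the origin to $n\in A=[0,R)$ and average over $n$. The ball $n+B_R$ contains $A$. The surrounding annulus lies in the union $A'$ of the four nearest other blocks of length $R$. The first expression is therefore at most $R^{-1}\mathbb E_Y\Omega(A,A')\le4\Omega_Y(R)$.

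In the same way, $\mathbb E\int q_R\,d\mu_0\le4$. The second inequality now follows from $\ln(1+q)\le[q\min(1,q)]^{1/2}$ and the Cauchy–Schwarz inequality. ∎

To bound the overlap we compare $U$ with its truncation $U_A=e^{-ix}K_ye^{-iV_A}$ on $\ell^2(A)$, where $V_A=\chi_AV\chi_A$. Let $0\le\varphi\le\chi_A$ be a function of $N$. Duhamel's formula gives, on $\ell^2(A)$,

$$
U^t\varphi-\varphi U_A^t=-ie^{-ix}\sum_{j<t}\int_0^1U^{t-1-j}K_ye^{-isV}\,[V,\varphi]\,e^{-i(1-s)V_A}U_A^j\,ds . \tag{7}
$$

Denote the trace norm of this operator by $\Delta_t$. It is at most $t\|[V,\varphi]\|_1$.

We shall also use the resolvent $G=(1-re^{-ix}U_y)^{-1}$, with $\lambda=1-r^2$. Writing $\langle\cdot\rangle$ for the average over $x$ alone, we have

$$
\lambda G^*G=G+G^*-1=\sum_{t\in\mathbb Z}r^{|t|}U^t,\qquad \langle\lambda\|Ga\|_2^2\rangle=\|a\|_2^2 . \tag{8}
$$

**Lemma 3.** *For $A=[0,R)$ and any $t\ge1$, with an absolute constant $C$,*

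$$
\Omega_Y(R)\le C\,\frac{\operatorname{Tr}(\chi_A-\varphi)+t\|[V,\varphi]\|_1}{R}+C\Big(\frac{\mathbb E_Y\Delta_t}{t}\Big)^{1/3}. \tag{9}
$$

*Proof.* The quantities in eq. (9) do not depend on the overall phase, so in this proof we take $U=U_y$, and likewise for $U_A$. The operator $Z=t^{-1}\sum_{j<t}U^{-j}\varphi U_A^j$ satisfies

$$
\|UZ-ZU_A\|_1=\Delta_t/t,\qquad \|Z-\chi_A\|_1\le\operatorname{Tr}(\chi_A-\varphi)+t\|[V,\varphi]\|_1 .
$$

Let $f$ be the Poisson integral, at radius $r$, of a function $0\le g\le1$, so that $f(U)=\langle g\,(G+G^*-1)\rangle$. We have $GZ-ZG_A=re^{-ix}G(UZ-ZU_A)G_A$, and a similar identity for the adjoint resolvents. Factor the middle operator into two Hilbert–Schmidt operators and use eq. (8). This gives $\|f(U)Z-Zf(U_A)\|_1\le2\Delta_t/t\lambda$, and hence

$$
|\nu_A(f)-\operatorname{Tr}f(U_A)|\le2\|Z-\chi_A\|_1+2\Delta_t/t\lambda . \tag{10}
$$

By eq. (3), a bound with the same $\mathbb E_Y$-mean holds for any translate $A'$ of $A$.

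Suppose that $A'$ is disjoint from $A$. For $l\ge1$, $\operatorname{Tr}U_A^l$ is a trigonometric polynomial in $y$ with frequencies $-(n_1+\dots+n_l)$, $n_i\in A$. It is therefore orthogonal to $\operatorname{Tr}U_{A'}^l$. It follows that the eigenphases $E_a$ of $U_A$ and $E_b'$ of $U_{A'}$ satisfy, for every smooth $u$,

$$
\mathbb E\sum_{a,b}u(E_b'-E_a)=R^2\int u(E)\,\frac{dE}{2\pi}. \tag{11}
$$

Take $\epsilon\in(0,1)$ with $\epsilon\ge\mathbb E_Y\Delta_t/t$; if there is none, eq. (9) is trivial. Let $\lambda=\epsilon^{2/3}/R$, and let $g$ be the indicator of the $(\epsilon^{1/3}/R)$-neighbourhood of the points $E_a$. The tail of the Poisson kernel gives $\operatorname{Tr}(1-f)(U_A)\le CR\epsilon^{1/3}$. Equation (11) gives $\mathbb E\operatorname{Tr}f(U_{A'})\le R\epsilon^{1/3}$. Insert this $f$ into the definition of $\Omega(A,A')$ and use eq. (10). ∎

## IV. Localized regime: $\alpha>1$.

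Throughout this section $V$ is a regular kick.

### A. Locality estimates.

We measure the concentration of a trace class operator near a site $m$ by

$$
\|X\|_{(m)}=\|X\|_1+\sup_{a\neq0}|a|^{-\delta}\|(e^{ia(N-m)}-1)X\|_1 .
$$

Averaging over $|a|\le2/\ell$ shows that

$$
\|\chi_{\{|n-m|\ge\ell\}}X\|_1\le C\ell^{-\delta}\|X\|_{(m)} . \tag{12}
$$

By eq. (2) and Jackson's approximation theorem, $V=\sum_jV^{(j)}$, where $V^{(j)}$ is a trigonometric polynomial of degree at most $2^j$ and $L^1$ norm at most $C2^{-j(1+\delta)}$. Then $\|V^{(j)}\|_\infty\le C2^{-j\delta}$, and Bernstein's inequality shows that $V$ is Hölder continuous with exponent $\delta$.

The commutator $[V^{(j)},P]$ is supported in $I=[-2^j,2^j]$. Its trace norm is at most $2\|\chi_IV^{(j)}\chi_I\|_1\le C2^j\|V^{(j)}\|_{L^1}\le C2^{-j\delta}$. Since $\sum_j2^{-j\delta}\min(2,2^j|a|)\le C|a|^\delta$, we obtain $\|[V,P_m]\|_{(m)}\le C$.

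Multiplication on the right by a contraction does not increase $\|\cdot\|_{(m)}$. By Hölder continuity, multiplication on the left by $U^t$ increases it by a factor of at most $C(1+|t|)$. For $e^{isV}$ with $|s|\le1$ the factor is at most $C$. In particular, the current through the site $m$ satisfies

$$
J_m=U^*P_mU-P_m=e^{iV}P_me^{-iV}-P_m,\qquad \|J_m\|_{(m)}\le C . \tag{13}
$$

The same bound holds for $|J_m|$.

### B. Absence of ballistic motion.

For a compact contraction $X$, put

$$
\mathcal L(X)=-\ln\det(1-X^*X)=\sum_{l\ge1}l^{-1}\operatorname{Tr}(X^*X)^l .
$$

**Lemma 4.** $\ \mathbb E\,\mathcal L(PU^tP^\perp)\le t\,\mathcal L(Pe^{-iV}P^\perp)<\infty$.

*Proof.* The operator $Pe^{-iV}P^\perp$ is trace class. If its norm were $1$, there would be a nonzero $\psi\in\operatorname{ran}P^\perp$ with $e^{-iV}\psi\in\operatorname{ran}P$. The Fourier series of $V$ converges absolutely by eq. (2). Split it into its nonnegative and negative frequency parts $V_\pm$. Then $e^{-iV_-}\psi=e^{iV_+}e^{-iV}\psi$ lies in both ranges, which is impossible. The right-hand side is therefore finite.

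Now let $\Lambda=[-L,L)$ and $S_0=[-L,0)$. For a unitary $W$ on $\ell^2(\Lambda)$, we have $\mathcal L(PWP^\perp)=-2\ln|\det W[S_0,S_0]|$. The Cauchy–Binet formula gives

$$
\det U_\Lambda^t[S_0,S_0]=\sum_{S_1,\dots,S_{t-1}}\ \prod_{j=1}^t\det U_\Lambda[S_j,S_{j-1}],\qquad S_t=S_0,\quad |S_j|=L .
$$

The $j$th factor depends on $y$ only through $\exp(-iy\sum_{n\in S_j}n)$. Among sets of $L$ sites, $S_0$ is the only one with the smallest sum. Up to a phase, the determinant is thus a polynomial in $e^{-iy}$ whose constant term has modulus $|\det e^{-iV_\Lambda}[S_0,S_0]|^t$. Jensen's formula gives the asserted inequality in the volume $\Lambda$.

Let $L\to\infty$. By Duhamel's formula, $Pe^{-iV_\Lambda}P^\perp\to Pe^{-iV}P^\perp$ in Hilbert–Schmidt norm, so the right-hand side converges. On the left, $U_\Lambda^t\to U^t$ strongly. Lower semicontinuity of Schatten norms and Fatou's lemma complete the proof. ∎

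**Lemma 5.** *We have $F=0$, and for almost every $y$ the spectrum of $U_y$ is singular.*

*Proof.* Here $R_t=0$ in eq. (5). For a spectral projection $Q$ of $F$, that equation gives

$$
\mathbb E\langle U^tQe_0,\,e^{icN/t}\,U^tQe_0\rangle\to\tau(Qe^{-icF}) . \tag{14}
$$

Thus the averaged distribution of $N/t$ converges to that of $-F$ on the range of $Q$.

Suppose that $F\ne0$. Since $\tau(F)=0$, the projection $Q=1_{\{F\le-2v\}}$ is nonzero for some $v>0$. Let $I=[-vt,0)$. Equations (14) and (3) give $\mathbb E\|P^\perp U^tQ\chi_I\|_2^2=o(t)$. Also,

$$
\mathbb E\|PQ\chi_I\|_2^2=\sum_{1\le n\le vt}\mathbb E\|P_nQe_0\|^2=o(t).
$$

The contraction $X=P^\perp Q\chi_I$ therefore satisfies

$$
\mathbb E\|X\|_2^2=\tau(Q)vt+o(t),\qquad \mathbb E\|WX\|_2^2=o(t),\qquad\text{where } W=P^\perp U^tP^\perp .
$$

Let $n_\epsilon$ be the number of eigenvalues of $W^*W$ on $\operatorname{ran}P^\perp$ that lie below $\epsilon$. Then

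$$
\|X\|_2^2\le n_\epsilon+\|WX\|_2^2/\epsilon,\qquad n_\epsilon\ln(1/\epsilon)\le\mathcal L(PU^tP^\perp).
$$

By Lemma 4, $\tau(Q)v\ln(1/\epsilon)\le\mathcal L(Pe^{-iV}P^\perp)$ for every $\epsilon\in(0,1)$. This contradiction proves that $F=0$.

Now use eq. (14) with $Q=1$, and its translates. Along a subsequence of times $t$, for almost every $y$,

$$
\frac1t\sum_{j<t}\|\chi_{\{|n|\le\epsilon t\}}U^j\xi\|^2\to1
$$

for all $\epsilon>0$ and all unit vectors $\xi$. If the absolutely continuous subspace were nonzero, it would contain a unit vector $\xi$ with spectral density bounded by some $C_0$. Parseval's identity gives $\sum_j|\langle e_n,U^j\xi\rangle|^2\le C_0$, as in Ref. [18]. The limit above would then be at most $2C_0\epsilon$, a contradiction. ∎

### C. Barriers in series.

Singular spectrum produces barriers through which little current can pass. The following construction is essentially due to Voiculescu [19].

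Fix $y$ with singular spectrum, and let $\epsilon>0$. Choose a finite set $I$ with $\|[U,P](1-\chi_I)\|_1<\epsilon$. There are finitely many disjoint arcs $\Gamma_i$, of total length less than $\epsilon/|I|$, that carry all but $\epsilon^2$ of $\nu_I$. Let $Q$ project onto $\bigoplus_i1_{\Gamma_i}(U)\ell^2(I)$. Each summand has dimension at most $|I|$, so $\|[U,Q]\|_1\le2\epsilon$. Also, $\|(1-Q)\chi_I\|\le\epsilon$. Hence

$$
\|[U,P(1-Q)]\|_1\le\|[U,P](1-Q)\|_1+\|[U,Q]\|_1\le C\epsilon .
$$

Let $\epsilon_0$ be the absolute constant specified below. Approximating $PQ$ in trace norm, we find an operator $X$ that differs from $P$ in finitely many matrix elements and satisfies $\|[U_y,X]\|_1<\epsilon_0$. By continuity this inequality holds on an open arc $Y_0$ of values of $y$. Put $Y=\bigcup_m(Y_0+m\hbar)$.

For $y\in Y$, call $X_m=T^mXT^{-m}$ a *barrier* if $y+m\hbar\in Y_0$. Barriers satisfy

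$$
\|[U,X_m]\|_1<\epsilon_0,\qquad \|[U,X_m]\|_{(m)}\le C .
$$

Their positions have bounded gaps, uniformly in $y\in Y$. This follows from minimality of the rotation if $\hbar/2\pi$ is irrational, and from periodicity otherwise. By Lemma 5, countably many such sets $Y$ cover almost all $y$. We fix one of them.

We shall need the following form of Kolmogorov's inequality (compare Ref. [20]):

$$
\langle\|bGa\|_2^{1/2}\rangle\le C_*(\|a\|_2\|b\|_2)^{1/2}. \tag{15}
$$

To see it, take $a$ and $b$ of finite rank. Then $bGa$ is the Cauchy integral of a vector measure of total variation at most $\|a\|_2\|b\|_2$. For a scalar measure, the $L^{1/2}$ quasi-norm of the Cauchy integral is bounded by an absolute constant times the total variation [21]. Apply this to the scalar product with a standard Gaussian vector, and average over that vector.

We choose $\epsilon_0\le1/2$ so that $C_*(2\epsilon_0)^{1/2}\le1/40$. The local density of states near the site $m$ is defined as

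$$
h_m(x,y)=\lambda\|G|J_m|^{1/2}\|_2^2=h_0\big(x+\phi_m(y),\,y+m\hbar\big). \tag{16}
$$

**Lemma 6.** *For all small $\lambda$ and every $y\in Y$, the inequality $h_0(x,y)\le\lambda^{\delta/4}$ holds for at least half of the values of $x$.*

*Proof.* Put $L=\lfloor\lambda^{-1/2}\rfloor$ and $l=\lfloor\frac\delta2\ln L\rfloor$. For $1\le j\le l$, let $Z_j$ be the barrier nearest to $-jL$ minus the barrier nearest to $jL$. For $0\le j\le l$, let $\chi_j$ project onto the sites within $L/4$ of $\pm jL$. For large $L$, $Z_{j+1}\chi_j=\chi_j$ and $\|Z_j\|_2^2\le ClL$.

By eq. (12) and polar decomposition we can write

$$
\chi_j[U,Z_j]=a_jb_j,\qquad (1-\chi_j)[U,Z_j]=a_j'b_j' ,
$$

where

$$
a_j=\chi_ja_j,\qquad \|a_j\|_2^2=\|b_j\|_2^2\le2\epsilon_0,\qquad \|a_j'\|_2^2=\|b_j'\|_2^2\le CL^{-\delta}.
$$

Put also $a_0=\chi_0|J_0|^{1/2}$. The resolvent identity gives

$$
Ga_j=GZ_{j+1}a_j=Z_{j+1}Ga_j+rG[U,Z_{j+1}]Ga_j .
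$$

Hence $\rho_j=\lambda^{1/2}\|Ga_j\|_2$ satisfies $\rho_j\le w_j\rho_{j+1}+z_j$, with

$$
w_j=\|b_{j+1}Ga_j\|_2,\qquad
z_j=\lambda^{1/2}\|Z_{j+1}Ga_j\|_2+\lambda^{1/2}\|Ga_{j+1}'\|_2\,\|b_{j+1}'Ga_j\|_2 .
$$

Equations (8) and (15), together with the Cauchy–Schwarz inequality, give for large $L$

$$
\Big\langle\frac1l\sum_{j<l}w_j^{1/2}\Big\rangle\le\frac1{18},\qquad
\Big\langle\sum_{j<l}z_j^{1/4}\Big\rangle\le Cl^2L^{-\delta/4},\qquad
\langle\rho_l^2\rangle\le1 .
$$

The omitted part $\rho'=\lambda^{1/2}\|G(1-\chi_0)|J_0|^{1/2}\|_2$ satisfies $\langle\rho'^2\rangle\le CL^{-\delta}$. By Markov's inequality, for at least half of the values of $x$ we have simultaneously

$$
\frac1l\sum_{j<l}w_j^{1/2}\le\frac13,\qquad \sum_{j<l}z_j\le Cl^8L^{-\delta},\qquad \rho_l\le4,\qquad \rho'\le CL^{-\delta/2}.
$$

The first inequality implies $\prod_{j<l}w_j\le9^{-l}$, by the inequality of arithmetic and geometric means. It also bounds every partial product by $\exp(2\sum w_j^{1/2})\le e^l$. Iterating the recursion, we get

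$$
h_0^{1/2}\le\rho_0+\rho'\le4\cdot9^{-l}+Ce^ll^8L^{-\delta}+CL^{-\delta/2}\le Cl^8L^{-\delta/2}.
$$

This is less than $\lambda^{\delta/8}$ for small $\lambda$. ∎

### D. Choice of a barrier for every quasi-energy.

Lemma 6 says nothing about the other half of the quasi-energies, where the whole spectrum might lie. However, by eq. (16), a small change of $y$ shifts the local quasi-energies at distant sites by very different amounts. We use this to find a good site for every $x$.

**Lemma 7.** *With $c_1=\delta^2/96$, we have $g_Y(t):=\mathbb E_Y\|[U^t,P]\|_1\le Ct^{1-c_1}$.*

*Proof.* By eq. (8), $h_0=\sum_tr^{|t|}e^{-itx}\operatorname{Tr}(U_y^t|J_0|)$. Since $U_{y+a}=e^{-iaN}U_y$, telescoping and eq. (13) give $\|(U_{y+a}^t-U_y^t)|J_0|\|_1\le Ct^2|a|^\delta$ for $t\ge1$. Thus

$$
|h_0(x,y)-h_0(x',y')|\le C\lambda^{-3}(|x-x'|+|y-y'|)^\delta .
$$

Let $D=\lceil\lambda^{-4/\delta}\rceil$. Changes of the arguments by at most $2\pi/D$ then change $h_0$ by at most $C\lambda$.

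Divide the $y$-circle into $D$ equal arcs. In an arc that meets $Y$, choose $y_0\in Y$ and write $y=y_0+u/D$, where $u$ runs over an interval of length $2\pi$. For $m=jD$ with $1\le j\le D^2$, eq. (16) gives

$$
h_m(x,y)\le h_0\big(x+\phi_m(y_0)+ju,\ y_0+m\hbar\big)+C\lambda .
$$

Consider the events that the first term on the right is at most $\lambda^{\delta/4}$. For uniform $(x,u)$, each has probability at least $1/2$ by Lemma 6. They are pairwise independent, because the angles $x+ju$ are. By Chebyshev's inequality, the probability that none occurs is at most $D^{-2}$.

Consequently, outside a fraction $1/D$ of the values of $u$, the set of $x$ for which no event occurs has length at most $2\pi/D$. For such $y$, *every* $x$ is within $2\pi/D$ of a point where an event occurs. We can therefore choose measurably a site $m(x)\in[0,D^3]$ with $h_{m(x)}(x,y)\le C\lambda^{\delta/4}$.

For these $y$, define

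$$
X=\langle\lambda G^*P_{m(x)}G\rangle .
$$

The resolvent is normal and commutes with $U$. Hence

$$
\|U^*XU-X\|_1\le\langle\lambda\|G^*J_{m(x)}G\|_1\rangle\le\langle h_{m(x)}\rangle\le C\lambda^{\delta/4}.
$$

By eq. (8), $X$ differs from $\langle\lambda G^*PG\rangle=\lambda\sum_{j\ge0}r^{2j}U^{-j}PU^j$ by at most $D^3$ in trace norm. The latter operator differs from $P$ by at most $C/\lambda$. Therefore

$$
\|[U^t,P]\|_1\le2\|X-P\|_1+t\|[U,X]\|_1\le C(D^3+t\lambda^{\delta/4}).
$$

The exceptional values of $y$ contribute at most $t\|J_0\|_1/D$ to the mean. The choice $\lambda=t^{-\delta/24}$ proves the lemma. ∎

### E. Proof of Theorem 1.

Let $A=[0,R)$. Suppose that $0\le\varphi\le\chi_A$ is unimodal and vanishes within a distance $\ell$ of the ends of $A$. Then $\varphi=\sum c_mP_m$ with $\sum|c_m|\le2$. On $\ell^2(A)$,

$$
U^t\varphi-\varphi U_A^t=[U^t,\varphi]+\varphi\,(U^t\chi_A-\chi_AU_A^t).
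$$

Apply eq. (7), with $\chi_A$ in place of $\varphi$, to the last bracket. The estimates of Sec. IV A give

$$
\mathbb E_Y\Delta_t\le2g_Y(t)+Ct^2\ell^{-\delta}. \tag{17}
$$

This inequality holds for every invariant set $Y$, including the whole circle.

For the set $Y$ fixed above, take $\ell=\sqrt R$, let $\varphi$ be the indicator of the remaining sites, and put $t=\lfloor R^{\delta/4}\rfloor$. Lemmas 3 and 7 give $\Omega_Y(R)\le CR^{-2c}$ with $c=c_1\delta/24$. By Lemma 2, for almost every $y\in Y$ and $\mu_0$-almost every $E$,

$$
\sum_j2^{cj}\min(1,q_{2^j})<\infty .
$$

Hence $p(B_{2^j})=p_0\prod_{i<j}(1+q_{2^i})$ is bounded in $j$, and

$$
\sum_n(1+|n|)^c\,p_n(E)<\infty . \tag{18}
$$

By eq. (3), the same is true almost everywhere with respect to each $\mu_n$.

The sets $\Sigma_j=\{E:\sum_np_n(E)\le j\}$ therefore exhaust the spectral measures. Each satisfies $\operatorname{Tr}1_{\Sigma_j}(U)\le j\bar\mu(\Sigma_j)<\infty$, so its spectral projection has finite rank. The spectrum is thus pure point.

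At an eigenvalue, $p_n(E)$ is proportional to the diagonal of the eigenprojection, so eq. (18) gives the decay of the eigenfunctions. The sets $Y$ cover almost all $y$. Finally, $q_R\to0$ almost everywhere, so eq. (6) and dominated convergence give $d^+=0$. ∎

## V. Critical regime: $\alpha=1$.

### A. Delocalization.

For a kick with jumps, the term $R_t$ in eq. (5) is not small in norm. Its rank is small, however, and this is enough. Suppose that a projection $e$ commutes with $|X|$ and that $|X|\ge b$ on its range. Then, for every $R$ in the algebra,

$$
|X-R|_2^2\ge b^2\big(\tau(e)-\operatorname{rk}R\big). \tag{19}
$$

Indeed, the projection $q=e\wedge\ker R$ has trace at least $\tau(e)-\operatorname{rk}R$, and $|(X-R)q|_2^2=|Xq|_2^2\ge b^2\tau(q)$.

Let $\Pi$ be the projection onto the closed span of the eigenvectors of $U$. It belongs to the algebra and commutes with $F$.

**Lemma 8.** *For every kick with jumps, $F\Pi=0$.*

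*Proof.* The orbit $\{U^t\Pi e_0\}$ is precompact, so $e^{isN}\to1$ uniformly on it. By dominated convergence,

$$
\sup_t|(\gamma_s(U^t)-U^t)\Pi|_2\to0\qquad(s\to0).
$$

Equation (5) now shows that $(1-e^{-icF})\Pi$ is the $L^2(\tau)$ limit of the operators $U^{-t}R_t\Pi$. Their ranks are at most $M|c|/2\pi$.

Let $e=\Pi\,1_{\{a\le|F|\le b\}}$, with $0<a<b$, and let $0<c<\pi/b$. On the range of $e$ we have $|1-e^{-icF}|\ge2ca/\pi$. Equation (19) forces $\tau(e)\le Mc/2\pi$. Letting $c\to0$ gives $e=0$. ∎

Lemma 8 is a virial theorem in which the force at the jumps does not appear. It requires no decay of the eigenvectors beyond square summability.

*Proof of Theorem 2(a), (b).* The set $Y=\{y:\Pi=1\}$ is invariant under the shift by $\hbar$. By eq. (4) and Lemma 8,

$$
\kappa\,\mathbb E\,1_Y=\tau(V'1_Y)=\tau(F1_Y)=0 .
$$

Thus $Y$ has measure zero, which proves (a). Likewise, $\tau(V'\Pi)=\tau(F\Pi)=0$. If $V'$ has a strict constant sign, faithfulness of $\tau$ gives $\Pi=0$. ∎

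### B. Ballistic spreading and the lower bound on the dimension.

*Proof of Theorem 2(c).* The averaged wave packet $\mathcal P_t(n)=\mathbb E|\langle e_n,U^te_0\rangle|^2$ satisfies

$$
\sum_n|e^{icn/t}-1|^2\,\mathcal P_t(n)=|\gamma_{c/t}(U^t)-U^t|_2^2 . \tag{20}
$$

Since $\tau(F)=\kappa\ne0$, some projection $e=1_{\{a\le|F|\le b\}}$ with $a>0$ is nonzero. Choose $0<c<\pi/b$ with $Mc/2\pi\le\tau(e)/2$. By eqs. (5) and (19), the lower limit of eq. (20) is at least $(2ca/\pi)^2\tau(e)/2>0$. The left-hand side of eq. (20) is at most $c^2v^2+4\mathcal P_t(|n|>vt)$. Taking $v$ small proves (c). ∎

*Proof of Theorem 2(d).* By eq. (5), the upper limit of eq. (20) is at most

$$
\big(|1-e^{-icF}|_2+2\sqrt{M|c|/2\pi}\,\big)^2,
$$

which tends to zero with $c$. The average of $|e^{icn/t}-1|^2$ over $0<c<2/v'$ is at least $1$ when $|n|\ge v't$. Hence, for a sufficiently large $v'$ and all large $t$,

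$$
\mathcal P_t(vt<|n|<v't)\ge c_0/2 . \tag{21}
$$

Transport between two sets requires their spectra to overlap. Indeed, with $\Sigma=\{p(A')<p(A)\}$,

$$
\|\chi_{A'}U^t\chi_A\|_2^2\le2\|\chi_{A'}1_\Sigma(U)\|_2^2+2\|1_{\Sigma^c}(U)\chi_A\|_2^2=2\Omega(A,A').
$$

Take $A=[0,R)$, $t=\lceil2R/v\rceil$ and

$$
A'=\{m:\operatorname{dist}(m,A)\ge R,\ |m|<v't+R\}.
$$

Equations (21) and (3) give $\mathbb E\,\Omega(A,A')\ge c_0R/4$ for large $R$.

Choose an integer $l$, independent of $R$, with $lR\ge v't+2R$. For $n\in A$, the ball $n+B_R$ lies in $A^+=(-R,2R)$, while $A'\subset n+(B_{lR}\setminus B_R)$. Averaging the origin over $A$, as in Lemma 2, gives

$$
H(lR)-H(R)\ge\frac{\ln2}R\,\mathbb E\int p(A)\min\Big\{1,\frac{p(A')}{p(A^+)}\Big\}\,d\bar\mu .
$$

For $0<\epsilon<1$, the integrand is at least $\epsilon\,[\min\{p(A),p(A')\}-\epsilon p(A^+)]$. This is checked separately where $p(A)\ge\epsilon p(A^+)$ and where $p(A)<\epsilon p(A^+)$. Since $\int p(A^+)\,d\bar\mu\le3R$, the choice $\epsilon=c_0/24$ yields

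$$
H(lR)-H(R)\ge c_0^2\ln2/192
$$

for all large $R$. Hence $d^->0$. ∎

The proof of Theorem 2 used the kinetic phases only through translation covariance. It therefore applies to any stationary sequence of phases in place of $x+\phi_n(y)$, whether random or deterministic.

### C. Upper bound on the dimension and singularity of the spectrum.

In the presence of jumps, $[V,P]$ is no longer trace class. Smooth cutoffs, however, have commutators whose trace norms are bounded on all scales.

Suppose that $\varphi(u)=\int(u-\zeta)^{-1}d\varrho(\zeta)$ for a complex measure $\varrho$ off the real axis, and put $\varphi_R=\varphi(N/R)$. Let $\hat V$ denote the Fourier coefficients of $V$. We have

$$
2\pi i(n-m)\hat V(n-m)=\int e^{-i(n-m)\theta}\,dV(\theta),
$$

also for $n=m$. Therefore

$$
[V,\varphi_R]_{nm}=\frac1{2\pi iR}\iint\frac{e^{-in\theta}}{n/R-\zeta}\;\frac{e^{im\theta}}{m/R-\zeta}\;d\varrho(\zeta)\,dV(\theta).
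$$

This is an integral of rank-one matrices, so

$$
\|[V,\varphi_R]\|_1\le\frac{\operatorname{Var}V}{2\pi}\int\Big(\frac\pi{|\operatorname{Im}\zeta|}+\frac1{R|\operatorname{Im}\zeta|^2}\Big)\,d|\varrho|(\zeta). \tag{22}
$$

For $\varphi\in C_c^\infty$, the Helffer–Sjöstrand formula [22] provides a measure for which the integral is finite. For $\varphi(u)=(1+u^2)^{-1}$, the measure consists of two masses of modulus $1/2$ at $\pm i$, and the bound tends to $\frac12\operatorname{Var}V$.

*Proof of Theorem 3(a).* Subtracting a constant, we may assume that $\|V_1\|_\infty\le\operatorname{Var}V_1$. Let $\epsilon\in(0,1)$. Fix a unimodal $\varphi\in C_c^\infty(0,1)$ that takes values in $[0,1]$, equals $1$ near $1/2$, and satisfies $\int_0^1(1-\varphi)<\epsilon$.

For the kick $V_0$, we have $\mathbb E\|[U^t,P]\|_1=o(t)$. This follows from Lemma 7, the covering by the sets $Y$, and the bound $\|[U^t,P]\|_1\le t\|J_0\|_1$. By eq. (17) we can fix $t$ so that, for this kick, $\mathbb E\Delta_t/t\le\epsilon^3/2$ for all large $R$.

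By eqs. (7) and (22), adding $V_1$ changes $\Delta_t$ by at most

$$
t\|[V_1,\varphi_R]\|_1+t^2\|V_1\|_\infty\|[V_0,\varphi_R]\|_1\le C(t,\varphi,V_0)\operatorname{Var}V_1 . \tag{23}
$$

If $\operatorname{Var}V_1$ is small, we thus have $\mathbb E\Delta_t/t\le\epsilon^3$ for the kick $V$. Lemma 3 gives $\Omega(R)\le C\epsilon$ for all large $R$. Lemma 2 then gives $d^+\le C\sqrt\epsilon$, with an absolute constant $C$. ∎

*Proof of Theorem 3(b).* Let $\Sigma$ be the set of $\omega$ such that $\limsup_{r\to1}\lambda\|Ge_n\|^2>0$ for some $n$. For fixed $y$, its section is an essential support of the absolutely continuous spectrum of $U_y$. The set $\Sigma$ is invariant under the skew shift $\sigma$, which is ergodic when $\hbar/2\pi$ is irrational [23]. So $\Sigma$ has either zero or full measure, and we must exclude the second case.

In that case, for almost every $y$ there is a unit vector $\xi$ whose spectral measure is normalized Lebesgue measure. The vectors $\xi_j=U^j\xi$ are then orthonormal. For compact $X$, the sequence $\langle\xi_j,X\xi_j\rangle$ tends to zero as $j\to\pm\infty$. Its total variation is therefore at least $2|\langle\xi,X\xi\rangle|$, and

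$$
\|[U,X]\|_1\ge\sum_j|\langle\xi_j,(U^*XU-X)\xi_j\rangle|\ge2|\langle\xi,X\xi\rangle| .
$$

Consequently, whenever compact operators $X_R$ tend strongly to the identity,

$$
\liminf_{R\to\infty}\|[U,X_R]\|_1\ge2 . \tag{24}
$$

If $\operatorname{Var}V<4$, take $X_R=(1+N^2/R^2)^{-1}$. Since $\|[U,X_R]\|_1\le\|[V,X_R]\|_1$, eq. (22) contradicts eq. (24).

For $V=V_0+V_1$, use $\varphi$ and $t$ from part (a), and translate $\varphi_R$ by $-\lfloor R/2\rfloor$. The operators $X_R=t^{-1}\sum_{j<t}U^{-j}\varphi_RU^j$ have finite rank and tend strongly to the identity. The estimates (17) and (23) also hold with $U$ in place of $U_A$. For large $R$ they give

$$
\mathbb E\|[U,X_R]\|_1=\mathbb E\|[U^t,\varphi_R]\|_1/t\le\epsilon^3<2 .
$$

By Fatou's lemma this again contradicts eq. (24). ∎

## VI. Conclusion.

We have shown that the deterministic kicked rotator has the transition at $\alpha=1$ that Ref. [3] predicted for its random matrix counterpart. Algebraic singularities with any $\alpha>1$ leave the spectrum pure point, at every kick strength and almost every quasi-momentum. Jumps with a nonzero sum destroy this localization. For example, adding a small sawtooth to the standard kick $k\cos\theta$ gives $0<d^-\le d^+<1$. For irrational $\hbar/2\pi$ and almost every quasi-momentum, it also produces a singular continuous component and no absolutely continuous one.

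Several parts of the predicted picture are not proved here. Our delocalization argument does not cover jumps with zero sum, logarithmic singularities, or $\alpha<1$. We exclude all eigenvalues only when $V'$ has a strict constant sign, and we bound the dimension from above only for small jumps. Finally, we control only the information dimension, not the whole family $d_q$, and the decay exponent in Theorem 1 is weaker than the predicted tail $|\psi(n)|^2\sim|n|^{-2\alpha}$.
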